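# MINIMAX ESTIMATION OF WORST-CASE FAIRNESS VIOLATIONS OVER ARBITRARY ENCODER CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation is fair in the worst case if its conditional distribution is close to its marginal distribution at every value of a continuous sensitive attribute. The supremum integral probability metric (supIPM) quantifies this property. Its kernel estimator is known to converge at the rate $(\log n/n)^{2/5}$, away from the boundary and over parametric encoder classes. We study the minimax error for *every* encoder class, on the whole sensitive domain, for any smoothness, and with constants free of the representation dimension. When only the conditional means seen by the discriminators are smooth, we determine the error up to a constant factor. Under the stronger smoothness assumed in earlier work, polynomially faster rates are possible. We attain them by an $\ell_1$ shrinkage of the sample weights that does not need to know the smoothness, whereas the kernel estimator can be polynomially suboptimal at every deterministic bandwidth. In this second model, our bounds match for all polynomial complexities except at one critical exponent, where each bound is attained by some class.

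## 1 INTRODUCTION

Fair representation learning selects an encoder using a sample, but its fairness matters on the population. For a continuous sensitive attribute, the usual criteria average a discrepancy over the sensitive values (Jiang et al., 2022; Kong et al., 2025). Anonymous (2027) replaces the average by a supremum and measures the discrepancy with the ReLU-IPM of Y. Park et al. (2026). The main theorem of that paper bounds the error of a kernel estimator of the resulting supIPM, uniformly over encoders. It covers classes with polynomial covering numbers, excludes the boundary of the sensitive domain, and has no accompanying lower bound.

Uniform bounds for conditional empirical measures are available for VC-type classes (Einmahl & Mason, 2005; Portier, 2025). For larger classes, minimax results concern particular metrics averaged over the covariate. Li et al. (2022) treat total variation. S. Park et al. (2026) treat Wasserstein distances and obtain the rate by balancing localization bias against unconditional estimation error. Tang & Yang (2025) treat Hölder IPMs for smooth densities, up to logarithmic factors. These results do not cover a general encoder class, nor do they give lower bounds for estimating only the fairness violation of each encoder.

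We express the difficulty of this problem through the Rademacher complexity of the encoder class. The answer depends on a distinction that does not matter for parametric rates: whether smoothness in the sensitive attribute holds for the discriminators alone, or for all bounded functions of the input.

**Contributions.**

- Under smoothness for the discriminators alone, we find the minimax error of every encoder class up to a constant factor (Theorem 1).
- Under smoothness for all bounded functions, which Anonymous (2027) assumes, we obtain faster rates with an adaptive estimator. We also prove a lower bound for every class (Theorem 2).
- For the classes of Anonymous (2027), we remove the boundary restriction, the representation dimension, and the factor $\log n$ multiplying the encoder complexity. The resulting rate is optimal (Corollary 3). We also obtain a polynomially smaller statistical error for rough downstream heads (Corollary 4).
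- We give a class of linear encoders on which the kernel estimator has error at least of order $n^{-1/3}$, while ours has error $O\{(\log n/n)^{2/5}\}$ (Proposition 5).

## 2 PRELIMINARIES

### 2.1 supIPM and its kernel estimator

We observe $n\ge2$ independent copies $(X_i,S_i)$ of an input $X\in\mathcal X$ and a sensitive attribute $S\in\mathcal S=[0,1]^r$. An encoder class $\mathcal E$ consists of maps from $\mathcal X$ to the Euclidean unit ball $\mathbb B^d$. The ReLU discriminators are
$$\mathcal V_{\rm R}=\{z\mapsto(\theta^\top z+\mu)_+:\ |\theta|_2=1,\ |\mu|\le1\}.$$
The worst-case disparity of a real function $g$ and the supIPM of an encoder $h$ are
$$\mathrm{GDP}_\infty(g)=\sup_{s\in\mathcal S}\big|\mathbb E[g(X)\mid S=s]-\mathbb Eg(X)\big|,\qquad D(h)=\sup_{v\in\mathcal V_{\rm R}}\mathrm{GDP}_\infty(v\circ h).$$

Anonymous (2027) takes $r=1$, a joint density that is twice differentiable in $s$, and a class satisfying
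$$N(\eta,\mathcal E,\|\cdot\|_\infty)\le(A/\eta)^{\mathfrak v},\qquad 0<\eta\le1,\tag{1}$$
with $A\ge e$ and $\mathfrak v\ge1$. Theorem 1 there restricts $s$ to an interior interval. It bounds the uniform error of the Nadaraya–Watson plug-in estimator with bandwidth $\gamma$, with probability $1-\delta$, by a multiple of
$$\gamma^2+\sqrt{\frac{(\mathfrak v+d)\log(An/\gamma)+\log(1/\delta)}{n\gamma}}.\tag{2}$$

### 2.2 Rademacher complexity

Adding a constant to a function does not change its disparity, so we fix $x_0\in\mathcal X$ and write $\bar g=g-g(x_0)$. For a uniformly bounded class $\mathcal G$ of real or vector-valued functions, define
$$\mathfrak R_m(\mathcal G)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\epsilon_i\bar g(x_i)\Big|_2,\qquad \Delta=\mathfrak R_1(\mathcal G)=\sup_{g,x}|\bar g(x)|_2,$$
where the $\epsilon_i$ are independent uniform signs. We exclude the trivial case $\Delta=0$. By Lemma 7, the classes $\mathcal E$ and $\mathcal V_{\rm R}\circ\mathcal E$ have the same $\Delta\le2$, and their complexities agree within a factor of 5.

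## 3 ESTIMATION OF supIPM ON THE WHOLE SENSITIVE DOMAIN

Let $\mathcal G$ be a real-valued class; the main case is $\mathcal G=\mathcal V_{\rm R}\circ\mathcal E$. We keep the form of the kernel estimator and change its weights. Given signed weights $W_i(s)$, set $\widehat w_i(s)=W_i(s)/\sum_lW_l(s)$ if the denominator is positive, and $\widehat w_i(s)=1/n$ otherwise. Define
$$\widehat{\mathrm{GDP}}_\infty(g)=\min\Big\{2\Delta,\ \sup_{s\in\mathcal S}\Big|\sum_{i=1}^n\Big(\widehat w_i(s)-\frac1n\Big)g(X_i)\Big|\Big\},\qquad \widehat D(h)=\sup_{v\in\mathcal V_{\rm R}}\widehat{\mathrm{GDP}}_\infty(v\circ h).\tag{3}$$
The same weights serve all encoders and discriminators.

### 3.1 Projection weights

Fix a degree $\ell\ge0$. Partition $\mathcal S$ into dyadic cubes of side $2^{-j}$, and let $V_j$ consist of the functions that are polynomials of degree at most $\ell$ on each cube.

Choose $L_2$-orthogonal bases of $V_0$ and of $V_1\ominus V_0$, with each element of supremum norm one. Rescaling them to every cube of side $2^{-j}$ gives a basis $\Psi_j^\circ$ of $V_j$ and a basis $\Psi_j$ of $V_{j+1}\ominus V_j$ (Alpert, 1993). We add the basis of $V_0$ to $\Psi_0$. Put
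$$n_j=n2^{-jr},\qquad J=\lfloor r^{-1}\log_2n\rfloor,\qquad \Lambda=\log\frac{24\,n\dim V_{J+1}}{\delta}\asymp\log\frac n\delta .$$
The *projection weights* at level $j$ are
$$W_i(s)=\frac1n\sum_{\psi\in\Psi_j^\circ}\frac{\psi(s)\,\psi(S_i)}{\|\psi\|_{L_2}^2}.\tag{4}$$
Like kernel weights, they cost $O(n)$ operations at each $s$.

### 3.2 Shrunken weights

When the joint distribution is smooth in $s$, the signed measure $g\mapsto\mathbb E[\psi(S)g(X)]$ has small total variation for $\psi\in\Psi_j$, because $\psi$ annihilates polynomials. Its empirical version has no such cancellation. We restore the cancellation by minimizing an $\ell_1$ norm.

Let $\mathcal G_0=\{\bar g/\Delta:g\in\mathcal G\}\cup\{1\}$. Fix $\psi\in\Psi_j$, let $I$ be its cube, and let $N$ be the number of observations with $S_i\in I$. Let $T\subset[-1,1]^N$ consist of the vectors $(g(X_i))_{S_i\in I}$, $g\in\mathcal G_0$, with coordinates rounded toward zero to multiples of $1/n$.

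Lemma 10 constructs from $T$ and $\Lambda$ a symmetric polyhedron $\mathcal C\subset\mathbb R^N$ that contains bounded independent noise with high probability. With $U=(\psi(S_i))_{S_i\in I}$, define
$$\widehat F\in\arg\min\big\{|f|_1:\ f\in[-1,1]^N,\ U-f\in\mathcal C\big\},\qquad \widetilde F^\psi=\widehat F\,\mathbf 1\{|\widehat F|_1>2\Lambda\}.\tag{5}$$
The program is feasible, since $f=U$ is allowed. We break ties by the Euclidean norm and put $\widetilde F_i^\psi=0$ for $S_i\notin I$. The *shrunken weights* are
$$W_i(s)=\frac1n\sum_{j=0}^J\sum_{\psi\in\Psi_j}\frac{\psi(s)\,\widetilde F_i^\psi}{\|\psi\|_{L_2}^2}.\tag{6}$$
They involve no bandwidth and no smoothness constants.

Program (5) follows the idea of the Dantzig selector (Candès & Tao, 2007) and of polyhedral estimation (Juditsky & Nemirovski, 2020). Its use across resolutions follows wavelet thresholding (Donoho et al., 1996). The main work lies in choosing $\mathcal C$ for an arbitrary class. Our choice may have exponentially many faces, and we make no claim of computational efficiency for (6).

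## 4 THEORETICAL ANALYSIS

We use two models, stated precisely in Appendix A.1. In both, $S$ has a density $p_S\ge c_S$, and we impose $\alpha$-Hölder smoothness, $0<\alpha\le\ell+1$, on
$$a_g(s)=p_S(s)\,\mathbb E[g(X)\mid S=s].$$
The *weak model* $\mathcal P_{\rm w}(\mathcal G)$ bounds the Hölder norm of $a_g$ by $L$ for $g\in\mathcal G_0$. The *strong model* $\mathcal P\subset\mathcal P_{\rm w}(\mathcal G)$ does so for all measurable $g$ with $|g|\le1$. Assumptions 1 and 2 of Anonymous (2027) imply the strong model with $r=1$ and $\alpha=2$.

The minimax error is
$$\mathcal R_n(\mathcal E)=\inf_{\widetilde D}\sup_{P\in\mathcal P}\mathbb E\sup_{h\in\mathcal E}|\widetilde D(h)-D(h)|,$$
where the infimum runs over all estimators. We define $\mathcal R_n^{\rm w}(\mathcal E)$ in the same way with $\mathcal P_{\rm w}(\mathcal V_{\rm R}\circ\mathcal E)$.

Let $\kappa=\alpha/(2\alpha+r)$, and let $\mathcal M_n=\{1,2,4,\dots\}\cap[1,n]$. The rates are expressed through
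$$\mathsf B_n=\min_{1\le m\le n}\Big\{\Delta\Big(\frac mn\Big)^{\alpha/r}+\mathfrak R_m\Big\},\qquad \mathsf U_n=\sum_{m\in\mathcal M_n}\Big(\frac mn\Big)^\kappa\mathfrak R_m,\qquad \mathsf L_n=\max_{1\le m\le n}\Big(\frac mn\Big)^\kappa\mathfrak R_m.$$
Unless indicated otherwise, constants depend only on $\alpha,r,\ell,L$ and $c_S$. In particular, $\mathcal X$, $d$ and the classes may vary with $n$.

**Theorem 1 (Minimax error in the weak model).**

*(i) For every $\mathcal G$ and $\delta\in(0,1)$, there is a deterministic level $j$ with the following property. For every $P\in\mathcal P_{\rm w}(\mathcal G)$, with probability at least $1-\delta$, the projection weights satisfy*
$$\sup_{g\in\mathcal G}\big|\widehat{\mathrm{GDP}}_\infty(g)-\mathrm{GDP}_\infty(g)\big|\le C\Big\{\Delta\Big(\frac{\log(n/\delta)}n\Big)^\kappa+\mathsf B_n(\mathcal G)\Big\}.$$

*(ii) For every encoder class,*
$$\mathcal R_n^{\rm w}(\mathcal E)\asymp\Delta\Big(\frac{\log n}n\Big)^\kappa+\mathsf B_n(\mathcal E).$$

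**Theorem 2 (Adaptive rates in the strong model).**

*(i) For every $\mathcal G$, $\delta\in(0,1)$ and $P\in\mathcal P$, with probability at least $1-\delta$, the shrunken weights satisfy*
$$\sup_{g\in\mathcal G}\big|\widehat{\mathrm{GDP}}_\infty(g)-\mathrm{GDP}_\infty(g)\big|\le C\Big\{\Delta\Big(\frac{\log(n/\delta)}n\Big)^\kappa+\mathsf U_n(\mathcal G)\Big\}.$$

*(ii) For every encoder class,*
$$c\Big\{\Delta\Big(\frac{\log n}n\Big)^\kappa+\mathsf L_n(\mathcal E)\Big\}\le\mathcal R_n(\mathcal E)\le C\Big\{\Delta\Big(\frac{\log n}n\Big)^\kappa+\mathsf U_n(\mathcal E)\Big\}.$$

With $\mathcal G=\mathcal V_{\rm R}\circ\mathcal E$, part (i) of each theorem bounds $\sup_h|\widehat D(h)-D(h)|$. It therefore applies to an encoder trained on the same sample.

The lower bounds use a uniform $S$ and violations located in $[1/4,3/4]^r$, so discarding the boundary would not improve the rates. For $r=1$ and $\alpha=2$, the distributions used for the lower bound in Theorem 2 also satisfy Assumptions 1 and 2 of Anonymous (2027).

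The two sides of Theorem 2(ii) differ by at most a factor of order $\log n$. Section 5 shows that they usually agree, and that the remaining gap cannot be closed in terms of the order of $\mathfrak R_m$.

**Corollary 3 (Parametric classes).** *Let $\mathcal E$ satisfy (1) with $\mathfrak v\log A\le n$. Each of the two estimators, in its model, satisfies with probability at least $1-\delta$*
$$\sup_{h\in\mathcal E}|\widehat D(h)-D(h)|\le C\Big(\frac{\mathfrak v\log A+\log(n/\delta)}n\Big)^\kappa .$$
*For all such $A$ and $\mathfrak v$ and every $d$, some class satisfying (1) has $\mathcal R_n(\mathcal E)\ge c\{(\mathfrak v\log A+\log n)/n\}^\kappa$.*

For comparison, optimizing (2) at fixed $\delta$ gives $\{(\mathfrak v+d)\log(An)/n\}^{2/5}$ on an interior interval.

Theorem 2 also lets us evaluate downstream heads directly. Let $\mathcal H_d^\beta$ be the unit $\beta$-Hölder ball on $\mathbb B^d$.

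**Corollary 4 (Downstream heads).** *Let $\mathcal E$ satisfy (1), let $\beta>0$, and let $P\in\mathcal P$. Use the shrunken weights for $\mathcal H_d^\beta\circ\mathcal E$. With probability at least $1-\delta$, for all $h\in\mathcal E$ and $f\in\mathcal H_d^\beta$,*
$$\big|\widehat{\mathrm{GDP}}_\infty(f\circ h)-\mathrm{GDP}_\infty(f\circ h)\big|\le C_{d,\beta}\Big\{\Big(\frac{\mathfrak v\log A+\log(n/\delta)}n\Big)^\kappa+n^{-\beta/d}(\log n)^{\mathbf 1\{\beta=\kappa d\}}\Big\}.$$
*For $\beta<\kappa d$, the minimax error of estimating all these disparities is at least $c_{d,\beta}n^{-\beta/d}$, even for the identity encoder on $\mathbb B^d$.*

Take $r=1$, $\alpha=2$ and a fixed class. For $\beta<(d+3)/2$, the statistical term in Corollary 2 of Anonymous (2027) has exponent $4\beta/\{5(d+3)\}$. Corollary 4, which uses a different empirical statistic, has exponent $\min\{\beta/d,2/5\}$. This is also the formal zero-density-smoothness limit of the covariate-averaged rate of Tang & Yang (2025). Here it holds uniformly in $s$ and $h$, and $h(X)$ need not have a density.

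## 5 EXAMPLES

### 5.1 Classes of polynomial complexity

Suppose that $\mathfrak R_m(\mathcal E)\asymp m^{-b}$ with $0<b<1/2$. This holds for scalar encoders of Hölder smoothness $bp$ on $[0,1]^p$. Such classes violate (1). Table 1 evaluates the two theorems for them.

**Table 1:** Minimax errors for $r=1$ and $\alpha=2$. All entries are exact up to constants.

| Encoder class | Weak model | Strong model |
|---|---|---|
| Worst class satisfying (1) | $\{(\mathfrak v\log A+\log n)/n\}^{2/5}$ | the same |
| $\mathfrak R_m\asymp m^{-b}$, $2/5<b<1/2$ | $n^{-2b/(2+b)}$ | $(\log n/n)^{2/5}$ |
| $\mathfrak R_m\asymp m^{-b}$, $0<b<2/5$ | $n^{-2b/(2+b)}$ | $n^{-b}$ |

More generally, for every fixed class and $0<b<\kappa$, Theorem 2 gives
$$\mathcal R_n(\mathcal E)=O(n^{-b})\iff\mathfrak R_n(\mathcal E)=O(n^{-b}).$$
In this range, worst-case fairness can be estimated at the rate at which ordinary sample means converge uniformly.

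### 5.2 Suboptimality of the kernel estimator

Let $M=\lceil n^{5/6}\rceil$ and $\mathcal X=\{-1,1\}\times\{1,\dots,M\}$. Let $\mathcal E_n$ consist of
$$h_\sigma(y,i)=\tfrac12\big(y+M^{-2/5}\sigma_i\big),\qquad\sigma\in[-1,1]^M.$$
These encoders are linear in a binary feature and a one-hot categorical feature. They satisfy (1) with $A=e$ and $\mathfrak v=M$.

**Proposition 5.** *Let $r=1$ and $\alpha=2$. On $\mathcal E_n$, the shrunken weights with $\delta=1/n$ have expected uniform error $O\{(\log n/n)^{2/5}\}$ over $\mathcal P$.*

*In contrast, fix a kernel and deterministic bandwidths satisfying Assumption 3 of Anonymous (2027), with $n\gamma_n\to\infty$. There are distributions satisfying its Assumptions 1 and 2, with constants independent of $n$, under which the kernel estimator has uniform error at least $c_Kn^{-1/3}$ with probability tending to one.*

### 5.3 The critical exponent

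**Proposition 6.** *There are fixed classes $\mathcal E^\cup$ and $\mathcal E^+$, both with $\mathfrak R_m\asymp m^{-\kappa}$, such that*
$$\mathcal R_n(\mathcal E^\cup)\asymp(\log n/n)^\kappa,\qquad\mathcal R_n(\mathcal E^+)\asymp n^{-\kappa}\log n.$$

The first class attains the lower bound of Theorem 2(ii), and the second attains the upper bound.

## 6 CONCLUSION

We determined the minimax error of estimating supIPM for every encoder class under smoothness for the discriminators alone. Under smoothness for all bounded functions, shrinking the sample weights gives polynomially faster rates for large classes, without a bandwidth choice. Two questions remain in the strong model. One is whether these rates can be attained efficiently. The other is which complexity measure, necessarily finer than $\mathfrak R_m$, determines the logarithmic factor at the critical exponent.

# APPENDIX

## A PROOFS OF THE MAIN RESULTS

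After stating the assumptions, we prove five lemmas for the upper bounds and one for the lower bounds. The theorems and corollaries follow from them.

### A.1 Assumptions

The norm $\|a\|_{\mathcal H^\alpha}$ is the maximum of the supremum norms of the derivatives of order at most $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-Hölder seminorms of those of order $k$. Fix $0<c_S\le1$ and $L\ge2$. Conditional expectations refer to a fixed probability kernel from $\mathcal S$ to $\mathcal X$.

**Assumption 1.** $S$ has a density $p_S\ge c_S$ on $\mathcal S$.

**Assumption 2 (Weak smoothness).** $\|a_g\|_{\mathcal H^\alpha}\le L$ for every $g\in\mathcal G_0$.

**Assumption 3 (Strong smoothness).** $\|a_g\|_{\mathcal H^\alpha}\le L$ for every measurable $g:\mathcal X\to[-1,1]$.

Assumptions 1 and 2 define $\mathcal P_{\rm w}(\mathcal G)$, and Assumptions 1 and 3 define $\mathcal P$. In both models, $p_S=a_1\le L$.

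Anonymous (2027) assumes $c_S\le p_S\le C_S$ and $\sup_s|\partial_s^kp(x,s)|\le M_k(x)$ for $k=1,2$, with integrable $M_k$. Differentiating under the integral gives our Assumption 3 with $\alpha=2$ and $L=\max\{2,C_S,\|M_1\|_1,\|M_2\|_1\}$.

All classes are pointwise measurable, so suprema over them may be taken over countable subclasses. Rounding leaves finitely many possible sets $T$ in Section 3.2. Hence $\mathcal C$, and with it the minimum-norm solution of (5), can be chosen measurably.

### A.2 Notation and auxiliary inequalities

Let $\rho_m$ be the complexity of $\mathcal G_0$, defined like $\mathfrak R_m$ but without centering. Define $\rho_m(T)$ in the same way for $T\subset[-1,1]^N$, viewing vectors as functions on $\{1,\dots,N\}$. Write $\|w\|_T=\sup_{z\in T}|\langle w,z\rangle|$.

For either sequence, $m\rho_m$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality. Therefore
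$$k\rho_k\le\lceil k/m\rceil m\rho_m\le(k+m)\rho_m.\tag{7}$$
Let $e_m=\mathbb E|m^{-1}\sum_i\epsilon_i|$. Taking all points equal shows that $\mathfrak R_m\ge\Delta e_m$. Since $\rho_1=1$, it follows that
$$1/m\le\rho_m\le2\mathfrak R_m(\mathcal G)/\Delta.\tag{8}$$

Let $\Pi_j$ be the $L_2$ projection onto $V_j$. At most $C$ basis functions of level $j$ are nonzero at any point, and each has $\|\psi\|_{L_2}^2\ge c2^{-jr}$. Thus the $\Pi_j$ are uniformly bounded in supremum norm. Subtracting a Taylor polynomial on each cube gives, for $\|a\|_{\mathcal H^\alpha}\le L$,
$$\|a-\Pi_ja\|_\infty\le C2^{-j\alpha},\qquad\Big|\int\psi a\Big|\le C2^{-j(r+\alpha)}\quad(\psi\in\Psi_j).\tag{9}$$

For $t,b>0$, put
$$\Phi(t,b)=(t\wedge b)\log\frac{eb}{t\wedge b}.$$
This function is nondecreasing in each argument, homogeneous of degree one, and at least $t\wedge b$. For every $x>0$,
$$\sum_{j\ge0}\Phi\big(2^{-j\alpha},\sqrt{x/n_j}\big)\le C(x/n)^\kappa.\tag{10}$$
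To see this, let the real number $j_*$ solve $2^{-j_*(2\alpha+r)}=x/n$. After division by $(x/n)^\kappa$, the $j$th term equals $2^{(j-j_*)r/2}$ if $j\le j_*$. Otherwise it is at most $C(1+j-j_*)2^{-(j-j_*)\alpha}$.

Finally, if $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence
$$\mathbb P(Z>2\mathbb EZ+\Lambda)\le e^{-\Lambda}.\tag{11}$$

### A.3 Auxiliary lemmas

**Lemma 7 (ReLU discriminators).** *For every $\mathcal E$,*
$$\mathfrak R_m(\mathcal E)\le\mathfrak R_m(\mathcal V_{\rm R}\circ\mathcal E)\le5\mathfrak R_m(\mathcal E),$$
*with equality on the left for $m=1$. Moreover, $\mathfrak R_m(\mathcal V_{\rm R}\circ\{h\})\le5\Delta/\sqrt m$ for every $h\in\mathcal E$.*

*Proof.* With $\mu=1$, the discriminator equals $\theta^\top z+1$ on $\mathbb B^d$. This gives the first inequality. Equality for $m=1$ follows because discriminators are 1-Lipschitz.

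In general, the centered composition is $(\theta^\top\bar h+t)_+-t_+$, where $t=\theta^\top h(x_0)+\mu$. Since $|\theta^\top\bar h|\le\Delta$, clipping $t$ to $[-\Delta,\Delta]$ leaves this function unchanged. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bounds the complexity by
$$2\{\mathfrak R_m(\mathcal E)+\Delta e_m\}+\Delta e_m\le5\mathfrak R_m(\mathcal E).$$
The last claim follows from the second-moment bound $\mathfrak R_m(\{h\})\le\Delta/\sqrt m$. □

**Lemma 8 (Sampling error).** *Let $(X_i,F_i)$, $i\le n$, be i.i.d., with $|F_i|\le1$ and $n\mathbb E|F_1|\le t$. For each integer $m\ge1$, with probability at least $1-e^{-\Lambda}$,*
$$Z:=\sup_{g\in\mathcal G_0}\Big|\sum_iF_ig(X_i)-n\mathbb E[F_1g(X_1)]\Big|\le C\big\{(t+m)\rho_m+\sqrt{t\Lambda}+\Lambda\big\}.$$

*Proof.* Given the sample, let $B_i$ be independent Bernoulli variables with means $|F_i|$, and let $B=\sum_iB_i$. Symmetrization, Jensen's inequality and (7) give
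$$\mathbb EZ\le2\,\mathbb E\sup_g\Big|\sum_i\epsilon_iB_ig(X_i)\Big|\le2\,\mathbb E(B+m)\rho_m\le2(t+m)\rho_m.$$
The centered summands are bounded by 2, and their variances sum to at most $t$. Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5) then gives $Z\le2\mathbb EZ+C(\sqrt{t\Lambda}+\Lambda)$ with the stated probability. □

The next lemma combines Maurey's sampling argument (Pisier, 1981) with a change of measure.

**Lemma 9 (Covering).** *For $t,b>0$ and an integer $m\ge1$, the set*
$$B(t,b)=\{w\in\mathbb R^N:\ |w|_1\le t,\ \sqrt N|w|_2\le b\}$$
*is covered by at most $4e^{2m}$ closed $\|\cdot\|_T$-balls of radius $16\Phi(t,b)\rho_m(T)$.*

*Proof.* Since $|w|_1\le\sqrt N|w|_2$, we may assume $t\le b$. Put $\lambda=\log(eb/t)\ge1$. If $m<\lambda$, one ball suffices, because $\|w\|_T\le t\rho_1(T)\le tm\rho_m(T)$.

Otherwise let $q=\lfloor m/\lambda\rfloor$, so that $\rho_q(T)\le(m/q)\rho_m(T)\le2\lambda\rho_m(T)$. For $w\in B(t,b)$, define a probability measure on the $2N$ signed coordinate vectors by
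$$Q_w(\pm\mathbf e_i)=\frac{(\pm w_i)_+}t+\frac{1-|w|_1/t}{2N}.$$
Its mean is $w/t$. Its density with respect to the uniform distribution $Q_0$ has second moment
$$\frac{2N|w|_2^2}{t^2}+1-\frac{|w|_1^2}{t^2}\le\frac{3b^2}{t^2}\le e^{2\lambda}.$$

Let $E_w$ be the set of $q$-tuples $(\zeta_l)$ of signed coordinate vectors such that
$$\Big\|\frac tq\sum_{l=1}^q\zeta_l-w\Big\|_T\le4t\rho_q(T).$$
Under $Q_w^{\otimes q}$, the left side has mean at most $2t\rho_q(T)$ by symmetrization. Hence $Q_w^{\otimes q}(E_w)\ge1/2$. By Cauchy–Schwarz,
$$Q_0^{\otimes q}(E_w)\ge\tfrac14e^{-2\lambda q}\ge\tfrac14e^{-2m}.$$
Vectors more than $8t\rho_q(T)$ apart have disjoint sets $E_w$. A maximal family of such vectors therefore has at most $4e^{2m}$ elements. It covers $B(t,b)$ at radius $8t\rho_q(T)\le16t\lambda\rho_m(T)$. □

We now turn these covers into linear tests. Combining Maurey's argument with separation of convex sets and iteration over scales is an idea from entropy duality (Bourgain et al., 1989; Artstein et al., 2004).

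**Lemma 10 (The polyhedron).** *Given $T\subset[-1,1]^N$ and $\Lambda\ge1$, there is a symmetric polyhedron $\mathcal C$ with the following properties.*

*(i) If $\xi$ has independent centered coordinates, each ranging in an interval of length 2, then $\mathbb P(\xi\notin\mathcal C)\le20Ne^{-\Lambda}$.*

*(ii) If $t\ge1$, $w\in2\mathcal C$, $|w|_\infty\le2$ and $|w|_1\le t$, then*
$$\|w\|_T\le8\sqrt{N\Lambda}+256\sum_{m\in\mathcal M_N}\Phi(t,\sqrt{Nm})\,\rho_m(T).$$

*Proof.* If $[\Lambda,N]$ contains no power of two, then $N<2\Lambda$, and $\mathcal C=\mathbb R^N$ works because $\|w\|_T\le2N$. Otherwise let $m_0$ and $m_1$ be the smallest and largest powers of two in this interval. Put $b_m=8\sqrt{Nm}$.

*Step 1: construction.* Fix $t'\in\{1,\dots,2N\}$, and start from $K_{m_0/2}=\{w:|w|_1\le t'\}$. For $m=m_0,2m_0,\dots,m_1$, proceed as follows.

Cover $B(t',b_m)$ by Lemma 9 with parameter $m$. For each ball that meets $K_{m/2}$, let $u$ be the point of smallest Euclidean norm in the intersection. Introduce the test
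$$|\langle w,u\rangle|\le8\sqrt{m/2}\,|u|_2.\tag{12}$$
Let $K_m$ consist of the $w\in K_{m/2}$ that pass these tests. It is compact and convex.

Define $2\mathcal C$ as the set of vectors that pass all tests, for all $m$ and all $t'$.

*Step 2: probability.* By Hoeffding's inequality, $2\xi$ fails (12) with probability at most $2e^{-4m}$. Thus
$$\mathbb P(\xi\notin\mathcal C)\le2N\sum_{m\ge\Lambda}8e^{-2m}\le20Ne^{-\Lambda}.$$

*Step 3: descent.* Let $w$ be as in (ii), and take $t'=\min\{\lceil t\rceil,2N\}\le2t$. Then $w_{m_1}:=w$ belongs to $K_{m_1}$, and $\sqrt N|w|_2\le2N\le b_{m_1}$.

Suppose that $w_m\in K_m$ and $\sqrt N|w_m|_2\le b_m$. Then $w_m$ lies in $K_{m/2}$ and in one of the balls at level $m$. Let $w_{m/2}=u$ be the minimum-norm point of that intersection. By convexity, $\langle w_m,u\rangle\ge|u|_2^2$. Test (12) now gives $\sqrt N|u|_2\le b_{m/2}$. Since $u\in K_{m/2}$, the induction continues.

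The two points lie in the same ball, so
$$\|w_m-w_{m/2}\|_T\le32\Phi(t',b_m)\rho_m(T)\le256\Phi(t,\sqrt{Nm})\rho_m(T).$$
The final point satisfies $\|w_{m_0/2}\|_T\le|w_{m_0/2}|_1\le b_{m_0/2}\le8\sqrt{N\Lambda}$. Summing proves (ii). □

**Lemma 11 (One coefficient).** *Let $P\in\mathcal P$, $j\le J$, $\psi\in\Psi_j$ and $t_j=n_j2^{-j\alpha}$. With probability at least $1-(20n+3)e^{-\Lambda}$,*
$$E_\psi:=\sup_{g\in\mathcal G_0}\Big|\sum_i\widetilde F_i^\psi g(X_i)-n\int\psi a_g\Big|\le C\Big\{t_j\wedge\sqrt{n_j\Lambda}+\sum_{m\in\mathcal M_n}\Phi(t_j,\sqrt{n_jm})\rho_m\Big\}.$$

*Proof.* Let $f(x)=\mathbb E[\psi(S)\mid X=x,S\in I]$ and $F_i=\mathbf 1\{S_i\in I\}f(X_i)$. We identify $F$ with its coordinates in $I$.

For bounded $g$, we have $\mathbb E[F_1g(X_1)]=\int\psi a_g$. Take $g=\operatorname{sign}f$, which Assumption 3 allows. Then (9) gives
$$\mathbb E|F|_1\le Ct_j.\tag{13}$$

Condition on $(X_i,\mathbf 1\{S_i\in I\})_{i\le n}$. This fixes $\mathcal C$, and $U-F$ then satisfies the hypothesis of Lemma 10(i). Together with (11), this shows that, outside an event of probability $(20n+2)e^{-\Lambda}$,
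$$U-F\in\mathcal C,\qquad N\le2Ln_j+\Lambda,\qquad|F|_1\le2\mathbb E|F|_1+\Lambda.\tag{14}$$
We also impose the conclusion of Lemma 8 for $F$, with $m=m_*$, the largest power of two not exceeding $\max\{t_j,1\}$.

By (14), $F$ is feasible in (5), so $|\widehat F|_1\le|F|_1$. If $\widetilde F^\psi\ne0$, then $|F|_1>2\Lambda$, and (14) implies $|F|_1\le4\mathbb E|F|_1$. In all cases, therefore,
$$E_\psi\le|\widetilde F^\psi|_1+\mathbb E|F|_1\le5\mathbb E|F|_1\le Ct_j.$$
This proves the lemma if $t_j\le\sqrt{n_j\Lambda}$.

Otherwise $\Lambda<\sqrt{n_j\Lambda}<t_j\le n_j$, so $N\le Cn_j$ and $|F|_1\le Ct_j$. The vector $w=\widehat F-F$ belongs to $\mathcal C-\mathcal C=2\mathcal C$. It satisfies $|w|_\infty\le2$ and $|w|_1\le Ct_j$.

Thresholding changes each weighted sum by at most $2\Lambda$. Rounding changes $\sum_iw_ig(X_i)$ by at most $|w|_1/n\le2$. Hence
$$E_\psi\le2\Lambda+2+\|w\|_T+C\big(t_j\rho_{m_*}+\sqrt{n_j\Lambda}\big).$$
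Bound $\|w\|_T$ by Lemma 10(ii), using $\rho_m(T)\le\rho_m+1/n\le2\rho_m$ for $m\le n$. Finally, $\sqrt{n_jm_*}\ge t_j/2$, so $t_j\rho_{m_*}$ is at most twice the term $m=m_*$ of the claimed sum. □

For the lower bounds, fix a smooth function $\phi$ supported in $(-1/4,1/4)^r$, with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ near the origin. Put $\phi_{\gamma,u}(s)=\phi((s-u)/\gamma)$, so that $\|\phi_{\gamma,u}\|_{\mathcal H^\alpha}\le C_\phi\gamma^{-\alpha}$ for $\gamma\le1$. Let $s_*$ be the center of $\mathcal S$.

**Lemma 12 (Lower bounds).** *Let $\mathcal G=\bigcup_h\mathcal G_h$ have complexities $\mathfrak R_m$ and $\Delta=\mathfrak R_1$. Suppose that $\mathfrak R_m(\mathcal G_h)\le5\Delta/\sqrt m$ for all $h$ and $m$. The minimax expected error of estimating $D(h)=\sup_{g\in\mathcal G_h}\mathrm{GDP}_\infty(g)$, uniformly in $h$, is at least*
$$c\{\Delta(\log n/n)^\kappa+\mathsf L_n\}\ \text{ over }\mathcal P,\qquad c\{\Delta(\log n/n)^\kappa+\mathsf B_n\}\ \text{ over }\mathcal P_{\rm w}(\mathcal G).$$

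*Proof.* Throughout, $S$ is uniform and $c_0>0$ is a sufficiently small constant. We reveal the latent variables introduced below to the estimator, which can only reduce the minimax error.

*Step 1: unknown location.* This is the classical argument for estimating a supremum norm; see Lepski et al. (1999). Choose $h$, $g\in\mathcal G_h$ and $x_1$ with $|\bar g(x_1)|\ge\Delta/2$. Let
$$\gamma=\big\lceil(n/\log n)^{1/(2\alpha+r)}\big\rceil^{-1},\qquad\tau=c_0\gamma^\alpha.$$
There are $\gamma^{-r}$ centers $u$ for which the $\phi_{\gamma,u}$ have disjoint supports in $[1/4,3/4]^r$.

Draw a sign $B$ whose conditional mean given $S$ is $0$ under $P_0$ and $\tau\phi_{\gamma,u}(S)$ under $P_u$. Set $X=x_1$ if $B=1$, and $X=x_0$ otherwise. These distributions lie in $\mathcal P$ when $c_0C_\phi\le1$. We have $D(h)=0$ under $P_0$ and $D(h)\ge\tau\Delta/4$ under each $P_u$.

By disjointness, the $\chi^2$ divergence of the uniform mixture of the $P_u^{\otimes n}$ from $P_0^{\otimes n}$ is at most
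$$\gamma^r\exp(n\tau^2\gamma^r)\le n^{-r/(4\alpha+2r)}n^{c_0^2}\le1.$$
Their total variation distance is thus at most $1/2$. Le Cam's inequality gives the lower bound $\tau\Delta/16\ge c\Delta(\log n/n)^\kappa$ in both models.

*Step 2: a hypercube.* Fix $m\le n$ with $\mathfrak R_m\ge160\Delta/\sqrt m$. Given $x_1,\dots,x_m$, define the seminorms
$$N_h(\omega)=\sup_{g\in\mathcal G_h}\Big|\frac1m\sum_i\omega_i\bar g(x_i)\Big|,\qquad N^*=\sup_hN_h.$$
Let $\omega$ be uniform on $\{-1,1\}^m$. Choose the points so that $\bar N:=\mathbb EN^*(\omega)\ge\mathfrak R_m/2$. Call $\omega$ *admissible* if $N^*(\omega)\le200\bar N$.

Let $\gamma\le1$ and $\tau\le c_0$ satisfy $n\tau^2\gamma^r\le c_0^2m$. Under $P_\omega$, draw an index $\iota$ uniformly from $\{1,\dots,m\}$, independently of $S$. Then draw a sign $B$ with conditional mean $\tau\omega_\iota\phi_{\gamma,s_*}(S)$. Set $X=x_\iota$ if $B=1$, and $X=x_0$ otherwise. For bounded $g$,
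$$a_g(s)=\frac1{2m}\sum_i\{g(x_i)+g(x_0)\}+\frac{\tau\phi_{\gamma,s_*}(s)}{2m}\sum_i\omega_i\bar g(x_i).\tag{15}$$
Consequently $D_\omega(h)=\tau N_h(\omega)/2$. We claim that every estimator satisfies
$$\max_{\omega\text{ admissible}}\mathbb E_\omega\sup_h|\widetilde D(h)-D_\omega(h)|\ge\tau\mathfrak R_m/64.\tag{16}$$

Draw a sample of size $n'\sim\mathrm{Poisson}(100n)$. Let $\omega'$ be a posterior draw, conditionally independent of $\omega$ given the data. Splitting the sample by $\iota$ gives independent Poisson processes. Thus the pairs $(\omega_i,\omega_i')$ are i.i.d. with uniform marginals. The sign $\eta_i=\omega_i\omega_i'$ is uncorrelated with the sign $\omega_i$, and hence independent of it.

Let $Q_\pm$ be the laws of the $i$th process given $\omega_i=\pm1$. Their Kullback–Leibler divergence is at most $600n\tau^2\gamma^r/m\le600c_0^2$. By Pinsker's inequality,
$$0\le\varrho:=\mathbb E\eta_i=\mathbb E\big[\mathbb E(\omega_i\mid\text{data})^2\big]\le\mathrm{TV}(Q_+,Q_-)\le\tfrac12.$$
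Write $\omega_i'=\varrho\omega_i+(\eta_i-\varrho)\omega_i$ and symmetrize the second term. For every $h$,
$$\mathbb E[N_h(\omega')\mid\omega]\le\tfrac12N_h(\omega)+10\Delta/\sqrt m.$$
Therefore $G=\sup_h\{N_h(\omega)-N_h(\omega')\}$ satisfies
$$\mathbb EG\ge\tfrac12\bar N-10\Delta/\sqrt m\ge\tfrac38\bar N.$$

Let $\Omega$ be the event that $n'\ge n$ and that both $\omega$ and $\omega'$ are admissible. Chebyshev's and Markov's inequalities give $\mathbb P(\Omega^c)\le1/32$. We have $G\le N^*(\omega)$. The Khinchin–Kahane inequality gives $\mathbb EN^*(\omega)^2\le2\bar N^2$ (Latała & Oleszkiewicz, 1994). By Cauchy–Schwarz, $\mathbb E[G\mathbf 1_{\Omega^c}]\le\bar N/4$, so $\mathbb E[G\mathbf 1_\Omega]\ge\bar N/8$.

On $\Omega$, apply the estimator to the first $n$ observations. Its uniform errors against $D_\omega$ and $D_{\omega'}$ sum to at least $\tau G/2$. The pairs $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law, and $n'$ is independent of $\omega$. Twice the left side of (16) is therefore at least $\tau\bar N/16$. This proves (16).

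*Step 3: the strong model.* Take $\gamma=(m/n)^{1/(2\alpha+r)}$ and $\tau=c_0\gamma^\alpha$. By (15), every $P_\omega$ lies in $\mathcal P$. Thus (16) gives the lower bound $c(m/n)^\kappa\mathfrak R_m$.

If instead $\mathfrak R_m<160\Delta/\sqrt m$, then $(m/n)^\kappa\mathfrak R_m\le160\Delta n^{-\kappa}$, and Step 1 gives the same conclusion. Maximizing over $m$ proves the first assertion.

*Step 4: the weak model.* Put $u_m=\Delta(m/n)^{\alpha/r}$. Take $\gamma=(m/n)^{1/r}$ and $\tau=c_0\min\{1,u_m/\mathfrak R_m\}$. For admissible $\omega$ and $g\in\mathcal G$, (15) gives
$$\|a_{\bar g}\|_{\mathcal H^\alpha}\le\Delta/2+100\,\tau C_\phi\gamma^{-\alpha}\mathfrak R_m\le\Delta.$$
Hence $P_\omega\in\mathcal P_{\rm w}(\mathcal G)$, and (16) gives the lower bound $c(u_m\wedge\mathfrak R_m)$.

If $\mathfrak R_m<160\Delta/\sqrt m$, Step 1 again suffices, because $u_m\wedge\mathfrak R_m\le u_m^{1-2\kappa}\mathfrak R_m^{2\kappa}\le160\Delta n^{-\kappa}$.

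Finally, $u_1<\mathfrak R_1$ and $u_n\ge\mathfrak R_n$. For the first $m$ with $u_m\ge\mathfrak R_m$,
$$\mathsf B_n\le2u_m\le2^{1+\alpha/r}u_{m-1}=2^{1+\alpha/r}(u_{m-1}\wedge\mathfrak R_{m-1}).$$
This proves the second assertion. □

In Steps 1 and 3, the joint density has the form $1+\tau\phi_{\gamma,u}(s)e(x)$, with $|e|\le1$, relative to the product law obtained at $\tau=0$. For $r=1$ and $\alpha=2$, it satisfies the envelope condition of Anonymous (2027) with $M_1=M_2=1$.

### A.4 Proof of Theorem 1

*Proof.* We begin with a reduction that is also used for Theorem 2. The error of (3) never exceeds $2\Delta$, so we may assume $\Lambda\le n$. Write
$$\widehat a_g(s)=\sum_iW_i(s)g(X_i),\qquad\varepsilon=\sup_{g\in\mathcal G_0}\|\widehat a_g-a_g\|_\infty.$$
If $\varepsilon\le c_S/2$, then $\widehat a_1\ge c_S/2$. Since $|a_g|\le a_1$, we obtain
$$\Big|\frac{\widehat a_g}{\widehat a_1}-\frac{a_g}{a_1}\Big|\le\frac{|\widehat a_g-a_g|+|\widehat a_1-a_1|}{\widehat a_1}\le\frac{4\varepsilon}{c_S}.$$
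Apply Lemma 8 with $F_i=1$ to the marginal means. The estimator (3) is unchanged by centering $g$. Hence, for any fixed $m\le n$, outside an event of probability $e^{-\Lambda}$,
$$\sup_{g\in\mathcal G}\big|\widehat{\mathrm{GDP}}_\infty(g)-\mathrm{GDP}_\infty(g)\big|\le C\Delta\big(\varepsilon+\rho_m+\sqrt{\Lambda/n}\big).\tag{17}$$
If $\varepsilon>c_S/2$, then (17) follows from the bound $2\Delta$.

Now let $m$ attain the minimum in $\mathsf B_n$. Let $j$ be the largest level with
$$n_j\ge\max\big\{m,\ n(\Lambda/n)^{r/(2\alpha+r)}\big\}.$$
Then $0\le j\le J$ and $n_j\ge\Lambda$. For each $\psi\in\Psi_j^\circ$, apply Lemma 8 with $F_i=\psi(S_i)$ and $t=Ln_j$. Together with (9), this gives
$$\varepsilon\le C\big(2^{-j\alpha}+\rho_m+\sqrt{\Lambda/n_j}\big)\le C\big\{(m/n)^{\alpha/r}+\rho_m+(\Lambda/n)^\kappa\big\}.$$
The total failure probability is at most $(\dim V_j+1)e^{-\Lambda}\le\delta$. Inequalities (8) and (17) prove (i).

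For the upper bound in (ii), use Lemma 7, take $\delta=1/n$, and bound the error by $2\Delta$ on the exceptional event. The lower bound follows from Lemmas 7 and 12 with $\mathcal G_h=\mathcal V_{\rm R}\circ\{h\}$. □

### A.5 Proof of Theorem 2

*Proof.* Impose the conclusion of Lemma 11 for every basis function in (6). Also impose (17) with $m=\max\mathcal M_n>n/2$. The total failure probability is at most $24n\dim(V_{J+1})e^{-\Lambda}=\delta$.

Expanding $\Pi_{J+1}a_g$ in the basis and using (9) gives
$$\varepsilon\le C2^{-J\alpha}+C\sum_{j=0}^Jn_j^{-1}\max_{\psi\in\Psi_j}E_\psi.$$
By Lemma 11, the homogeneity of $\Phi$, and (10),
$$\begin{aligned}\varepsilon&\le Cn^{-\alpha/r}+C\sum_{j=0}^J\Big\{\Phi\big(2^{-j\alpha},\sqrt{\Lambda/n_j}\big)+\sum_{m\in\mathcal M_n}\Phi\big(2^{-j\alpha},\sqrt{m/n_j}\big)\rho_m\Big\}\\&\le C\Big\{(\Lambda/n)^\kappa+\sum_{m\in\mathcal M_n}(m/n)^\kappa\rho_m\Big\}.\end{aligned}$$
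The other two terms of (17) are bounded by the same expression. Now (8) proves (i). Part (ii) follows from (i) with $\delta=1/n$, together with Lemmas 7 and 12. □

### A.6 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Put $V=\mathfrak v\log A\ge1$, and let $Z_h=|\sum_i\epsilon_i\bar h(x_i)|_2$. Hoeffding's inequality in Hilbert space (Pinelis, 1994, Theorem 3.5) gives
$$\mathbb P(|Z_h-Z_{h'}|>u)\le2\exp\{-u^2/(8m\|h-h'\|_\infty^2)\}.$$
Also $\mathbb EZ_h\le2\sqrt m$. Dudley's entropy bound and (1) yield
$$\mathfrak R_m(\mathcal E)\le C\min\{1,\sqrt{V/m}\}.$$
Taking $m=\lceil n(V/n)^{r/(2\alpha+r)}\rceil$ gives $\mathsf B_n\le C(V/n)^\kappa$. Since $0<\kappa<1/2$, splitting the sum at $m=V$ gives $\mathsf U_n\le C(V/n)^\kappa$.

For the lower bound, let $m=\lfloor V\rfloor$ and $\mathcal X=\{x_0,\dots,x_m\}$. Take all encoders with $h(x_0)=0$ and $h(x_i)\in\{-\mathbf e_1,\mathbf e_1\}$ for $i\ge1$. There are $2^m\le A^{\mathfrak v}$ of them, and $\mathfrak R_m=\Delta=1$. Apply Theorem 2(ii). □

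*Proof of Corollary 4.* Here constants may also depend on $d$ and $\beta$. The Hölder ball has supremum-norm entropy at most $C\eta^{-d/\beta}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Its members satisfy $|f(z)-f(z')|\le\sqrt d\,|z-z'|_2^{\beta\wedge1}$. Hence
$$\log N(\eta,\mathcal H_d^\beta\circ\mathcal E,\|\cdot\|_\infty)\le C\{\eta^{-d/\beta}+\mathfrak v\log(A/\eta)\}.$$
Let $b=\beta/d$ if $\beta/d<1/2$. Otherwise fix any $b\in(\kappa,1/2)$. Dudley's bound, truncated at $m^{-b}$, gives
$$\mathfrak R_m(\mathcal H_d^\beta\circ\mathcal E)\le C\big(\min\{1,\sqrt{V/m}\}+m^{-b}\big).$$
The term $m^{-b}$ contributes $O(n^{-b})$, $O(n^{-\kappa}\log n)$ or $O(n^{-\kappa})$ to $\mathsf U_n$, according as $b<\kappa$, $b=\kappa$ or $b>\kappa$. Theorem 2(i) gives the upper bound.

For the lower bound, place $n$ disjoint smooth bumps of width $cn^{-1/d}$ and height $c'n^{-\beta/d}$ in $\mathbb B^d$, away from $x_0$. All their signed sums lie in $\mathcal H_d^\beta$, so $\mathfrak R_n(\mathcal H_d^\beta)\ge c'n^{-\beta/d}$. Apply Lemma 12 to the family of singletons $\{f\}$, $f\in\mathcal H_d^\beta$. □

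## B PROOFS FOR THE EXAMPLES

### B.1 Proof of Proposition 5

*Proof.* By Cauchy–Schwarz over the categories,
$$\mathfrak R_m(\mathcal E_n)\le2m^{-1/2}+M^{-2/5}\min\{1,\sqrt{M/m}\}.$$
Thus $\mathsf U_n\le Cn^{-2/5}$, and Theorem 2 gives the first assertion.

The kernel $K$ is a bounded probability density. Choose $R$ with $\int_{-R}^RK\ge0.9$, and write $\gamma=\gamma_n$. In both cases below, $S$ is uniform.

*Case 1: $\gamma\le n^{-1/6}/(12R)$.* Let $X$ be uniform and independent of $S$, so that $D\equiv0$. Since $\gamma\to0$ and $n\gamma\to\infty$, Chebyshev's inequality gives the following with probability tending to one. The observations with $|S_i-1/2|\le R\gamma$ carry at least $0.8$ of the kernel weight at $s=1/2$, and there are at most $3Rn\gamma\le M/4$ of them.

Since $n/M\gg\log n$, a Chernoff bound also shows that every category has empirical frequency at most $2/M$, with probability tending to one.

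Let $\sigma$ indicate the categories of those nearby observations. Its kernel-weighted mean is at least $0.8$, and its sample mean is at most $0.5$. Using the discriminator $z\mapsto z+1$, one of $h_\sigma$ and $h_{-\sigma}$ has estimated supIPM at least $0.15M^{-2/5}\ge cn^{-1/3}$.

*Case 2: $\gamma>n^{-1/6}/(12R)$.* Let the binary feature $Y$ satisfy $\mathbb E[Y\mid S=s]=b\cos(2\pi s)$, with $b=1/40$. Let the category be independent and uniform. For $h_0=y/2$, we have $D(h_0)=b/2$, attained at $s=1/2$.

The kernel estimate is $\frac12\sup_s|\widehat m(s)-\bar Y|$, where $\widehat m$ is the Nadaraya–Watson estimator and $s$ ranges over the interior interval. The population counterpart $m_\gamma(s)$ averages $b\cos(2\pi t)$ against a probability density bounded by $C_K/\gamma$. That density puts mass at least $1/2$ at distance at least $c_K\gamma$ from $\{0,1/2,1\}$. Hence
$$\sup_s|m_\gamma(s)|\le b-c_K\gamma^2.$$

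Lemma 6 and equation (50) of Anonymous (2027), applied to $\{h_0\}$, give
$$\sup_s|\widehat m(s)-m_\gamma(s)|=O_P\big(\sqrt{\log n/(n\gamma)}\big)=o_P(n^{-1/3}).$$
Also $\bar Y=O_P(n^{-1/2})$. The kernel estimator therefore underestimates $D(h_0)$ by at least $c_Kn^{-1/3}$, with probability tending to one. □

### B.2 Proof of Proposition 6

*Proof.* Let $\mathcal X=[0,1]$, $x_0=1$ and $d=1$. For $k\ge0$, let $\chi_{k,l}$, $1\le l\le2^k$, be the Haar functions with values $\pm1$ on the half-open dyadic intervals of length $2^{-k}$. Write $\chi_k^\sigma=\sum_l\sigma_l\chi_{k,l}$ and $c_\kappa=1-2^{-\kappa}$. Define
$$\mathcal E_k=\big\{c_\kappa2^{-k\kappa}\chi_k^\sigma:\ \sigma\in\{-1,0,1\}^{2^k}\big\}.$$
Let $\mathcal E^\cup=\bigcup_k\mathcal E_k$. Let $\mathcal E^+\supset\mathcal E^\cup$ consist of the finite sums $\sum_kh_k$ with $h_k\in\mathcal E_k$.

Cauchy–Schwarz gives $\mathfrak R_m(\mathcal E_k)\le c_\kappa2^{-k\kappa}\min\{1,\sqrt{2^k/m}\}$, with equality for $m\le2^k$. Summing over $k$ for the upper bound, and taking $2^k\asymp m$ for the lower bound, shows that both classes have $\mathfrak R_m\asymp m^{-\kappa}$. Theorem 2 now gives the lower bound for $\mathcal E^\cup$ and the upper bound for $\mathcal E^+$.

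*Upper bound for $\mathcal E^\cup$.* Each $\mathcal E_k$ has $\mathsf U_n\le Cn^{-\kappa}$. For $2^k\le n$, apply Theorem 2(i) to each class separately with $\delta=n^{-2}$. For the remaining encoders, output zero, with error at most $2n^{-\kappa}$. A union bound gives the claimed rate.

*Lower bound for $\mathcal E^+$.* Let $H=\lfloor\log_2n\rfloor$ and $\gamma_k=(2^k/n)^{1/(2\alpha+r)}$. For independent uniform sign vectors $\omega_k$, $0\le k<H$, define
$$p_\omega(x,s)=1+\tau\sum_k\gamma_k^\alpha\phi_{\gamma_k,s_*}(s)\chi_k^{\omega_k}(x),\qquad h_\omega=c_\kappa\sum_k2^{-k\kappa}\chi_k^{\omega_k}.$$

The $s$-derivatives of $p_\omega-1$ of order $i<\alpha$ are bounded by $C\tau\sum_k\gamma_k^{\alpha-i}\le C\tau$. At order $\lceil\alpha\rceil$, only the terms with $\gamma_k\asymp|s-s_*|_2$ contribute. Those derivatives are therefore bounded by $C\tau|s-s_*|_2^{\alpha-\lceil\alpha\rceil}$. Integrating along segments gives $\|p_\omega(x,\cdot)-1\|_{\mathcal H^\alpha}\le C\tau$.

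Fix a constant $\tau\le c_\kappa/4$ for which this norm is at most $1/2$. Then $p_\omega\ge1/2$ is a density with uniform marginals, and it belongs to $\mathcal P$. Evaluating at $s_*$ and using orthogonality,
$$D_\omega(h_\omega)\ge\tau c_\kappa Hn^{-\kappa}.\tag{18}$$

Let $\omega'$ be a posterior draw given the $n$ observations. Compare $p_\omega$ with the density obtained by deleting its $k$th term. Their Kullback–Leibler divergence is at most $2\tau^2\gamma_k^{2\alpha+r}$. Data processing and the independence of the $\omega_k$ then bound the mutual information:
$$I(\omega;\omega_k')\le I(\text{data};\omega_k)\le I(\text{data};\omega_k\mid\omega_{-k})\le2\tau^22^k.$$

On the support of $\chi_{k,l}$, the function $h_\omega$ is within $2^{-k\kappa}$ of a constant. Thus $|\int\chi_{k,l}\,v\circ h_\omega|\le2^{-k}2^{-k\kappa}$ for every $v\in\mathcal V_{\rm R}$. Under the product of the laws of $\omega$ and $\omega'_k$, the variable
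$$Z_{k,v}=\int\chi_k^{\omega_k'}\,v\circ h_\omega$$
is therefore sub-Gaussian with variance proxy $\sigma_k^2=2^{-k}2^{-2k\kappa}$.

Take a $2^{-k}$-net of $\mathcal V_{\rm R}$ in supremum norm with $2^{k+1}$ elements. As in Russo & Zou (2016), the Donsker–Varadhan inequality gives, for every $\lambda>0$,
$$\lambda\,\mathbb E\max_{v\in\text{net}}|Z_{k,v}|\le I(\omega;\omega_k')+\log2^{k+2}+\lambda^2\sigma_k^2/2.$$
Optimize over $\lambda$, add the approximation error $2^{-k}$, and sum over $k$. This yields
$$\begin{aligned}\mathbb ED_{\omega'}(h_\omega)&\le\tau\sum_k\gamma_k^\alpha\,\mathbb E\sup_v|Z_{k,v}|\\&\le\tau n^{-\kappa}\sum_k\Big\{2^{-k(1-\kappa)}+\sqrt{4\tau^2+2(k+2)2^{-k}}\Big\}\le\tau n^{-\kappa}(2\tau H+C).\end{aligned}$$

The pairs $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law. By the triangle inequality and (18),
$$2\mathcal R_n(\mathcal E^+)\ge\mathbb E\{D_\omega(h_\omega)-D_{\omega'}(h_\omega)\}\ge\tau n^{-\kappa}(c_\kappa H/2-C).$$
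This proves the claim for large $n$. Theorem 2(ii) covers the remaining finitely many $n$. □
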